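# An almost linear time repeated cuts algorithm for the time cost tradeoff problem: Real durations and piecewise linear crashing costs with integer slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaling algorithms for the time cost tradeoff problem pay for every bit of the activity durations. We remove this dependence while keeping the running time almost linear. Suppose that the crashing costs are convex and piecewise linear, with integer slopes of absolute value at most $C$, and that there are $n$ arcs and linear pieces in all. Then a randomized algorithm solves the deadline problem exactly in expected time $n^{1+o(1)}\log(2C)$. The durations, breakpoints and deadline are arbitrary real numbers, which are only added, subtracted and compared.

The same bound holds for minimum cost flow with real costs, and with integer capacities and supplies bounded by $C$. In particular, the assignment problem has a randomized strongly polynomial algorithm whose expected running time is almost linear in the number of edges.

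## 1 The dependence on the durations

The repeated cuts algorithm of [Phillips and Dessouky (1977)] for the time cost tradeoff problem, TCT, is not polynomial. A scaling version was proposed in [Hochbaum (2016)] and corrected in [Hochbaum (2023)] by means of the proximity theorem of [Hochbaum and Shanthikumar (1990)]. It has one stage for each bit of the largest duration range $U$, and every stage works on the entire network.

The faster scaling algorithms also depend on $\log U$. They treat TCT as the dual of a minimum cost flow problem, in which the durations become arc costs and the crashing costs become capacities [Fulkerson (1961)]. They include the algorithm of [Ahuja et al. (2003)], the almost linear time algorithms of [Chen et al. (2022)] and [van den Brand et al. (2023)], and the recent near-linear time algorithm [arXiv:2612.21496 (2026)]. With durations of $n$ bits, each of these bounds is at least quadratic.

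So are the published bounds known to us that do not depend on the arc costs. For $\nu$ nodes and $m$ arcs they are:

- $O(m\log\nu\,(m+\nu\log\nu))$ for minimum cost flow [Orlin (1993)];
- $O(m\log C\,(m+\nu\log\nu))$ for integer capacities at most $C$ [Edmonds and Karp (1972)];
- $O(\nu m+\nu^2\log\nu)$ for the assignment problem [Fredman and Tarjan (1987)].

We show that minimum cost flow with real costs, and with integer capacities and supplies bounded by $C$, is solved in expected time $m^{1+o(1)}\log(2C)$ (Theorem 4.1). The result for TCT follows (Theorem 4.2). The special case of shortest paths with real lengths has its own line of recent improvements, starting with [Fineman (2024)], and we claim no priority for that case.

The factor $\log(2C)$ remains, so the algorithm is strongly polynomial when $C$ is polynomially bounded, but not in general. We do not treat convex costs given by an oracle, for which some dependence on $U$ is unavoidable [Hochbaum (1994)]. The cuts used are those of a dynamic tree, and need not be minimum cuts.

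The proof has two parts. First, a single potential function, of initial value $O(m\log m)$, pays for the steps of *all* the scaling stages together. It is defined from an unknown optimal flow and does not involve the size of the durations. Second, the stages need not read the entire network. After a change of node potentials, few arcs matter at a given scale. The work of finding them is charged to arcs that are about to be discarded for good.

Several ingredients are borrowed. Discarding arcs to avoid a dependence on the costs goes back to [Tardos (1985)]. Our potential is the Bregman divergence of the logarithmic barrier, familiar from mirror descent, and its use resembles the rescaling argument of [Chubanov (2015)]. Replacing a dense update by one random coordinate follows [Grigoriadis and Khachiyan (1995)]. Correcting a flow along the cuts of a dynamic tree is from [van den Brand et al. (2024)], whose data structure we use. Rebuilding in levels is standard in dynamic graph algorithms, as in [Chen et al. (2022)].

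## 2 Problem formulation

Let $(V,A)$ be an acyclic project network with start node $s$ and finish node $s'$. Let $t_i$ be the time of event $i$, $x_{ij}$ the duration of activity $(i,j)$, and $T^*$ the deadline. The problem is

$$
(\mathsf{TCT})\qquad
\begin{array}{ll}
\min & \sum_{(i,j)\in A}c_{ij}(x_{ij})\\
\text{subject to} & t_j-t_i\ge x_{ij},\quad \underline d_{ij}\le x_{ij}\le d_{ij}\quad\text{for all }(i,j)\in A,\\
& t_s=0,\quad t_{s'}\le T^*.
\end{array}
$$

Each $c_{ij}$ is nonincreasing, convex and piecewise linear, with integer slopes of absolute value at most $C$. Up to a constant it is therefore a sum of terms $\gamma\max\{0,\delta-x_{ij}\}$, where $\gamma\le C$ is a positive integer and $\delta\le d_{ij}$ is real. Let $n$ be the number of arcs plus the number of these terms.

We charge unit time for adding, subtracting or comparing two reals, and for an operation on a word of $O(\log(nC))$ bits. Logarithms are binary unless written $\ln$. Inequalities between parameters are asserted for sufficiently large instances.

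Section 4.3 reduces TCT to $O(\log(nC))$ transshipment problems

$$
(\mathsf P)\qquad \min\{a\cdot f:\ \mathrm{in}(f)=b,\ f\ge0\}.
$$

Here the network has $m$ arcs and no isolated nodes, and $\mathrm{in}(f)$ is the vector of net inflows. The *lengths* $a_e$ are real, and $b$ is integral with $\|b\|_1\le m^3$. Let $M$ be the power of two in $[m^3,2m^3)$.

For node potentials $p$ and an arc $e=(i,j)$, write $\nabla p_e=p_j-p_i$. Thus $f\cdot\nabla p=\mathrm{in}(f)\cdot p$. We assume that (P) has an optimum. For the analysis only, fix a basic optimal flow $f^*$ and optimal reduced lengths $a^*=a+\nabla p^*$. Then

$$
f^*\text{ is integral},\qquad 0\le f^*\le M,\qquad a^*\ge0,\qquad f^*\cdot a^*=0.
$$

The algorithm *discards* arcs. The remaining arcs are *live*, and vectors on arcs are always restricted to the live arcs. Write $y\equiv y'$ if $y-y'=\nabla p$ for some $p$. Equivalent vectors have the same signed sum around every cycle, and they stay equivalent when arcs are discarded.

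A run *fails* if it discards an arc with $f^*_e>0$. Our aim is to reach $a\equiv0$ without failing. Every feasible flow on the live arcs then has the same cost as $f^*$, and is optimal.

### 2.1 The tools

We use three published results. The first is quoted in a weakened form.

**Tree cut sparsifiers** [van den Brand et al. (2024)]. Let a connected graph on $V$, with $O(m)$ edges of weights in $[1,m^{O(1)}]$, undergo $m$ edge insertions and deletions. For some $\alpha_0=m^{o(1)}$, a deterministic algorithm maintains the following in total time $\alpha_0m$.

- A capacitated tree whose nodes include $V$, with at most $\alpha_0$ edges on any path. For disjoint $X,Y\subseteq V$, the minimum cut between $X$ and $Y$ in the tree is between $1$ and $\alpha_0$ times that in the graph.
- The accompanying layer graph. This is a layered digraph whose bottom nodes are the graph edges, with at most $\alpha_0$ directed paths ending at any node. Every tree edge has a list of at most $\alpha_0$ nodes of this digraph. The graph edges reachable from the list include all edges crossing the cut defined by the tree edge. Their total weight is at most $\alpha_0$ times its capacity.

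**Integer flows** [van den Brand et al. (2023)]. A minimum cost flow problem with $k$ arcs and integer data bounded by $B$ is solved deterministically in time $k^{1+o(1)}\log^{O(1)}(2B)$. Integer optimal potentials are obtained by a second such computation, of a shortest path tree.

**Expander decomposition and routing** [Chuzhoy et al. (2020)], [Ghaffari et al. (2017)]. Let a simple graph have $k$ edges, and let $0<\varepsilon<1$. For some $\lambda=k^{o(1)}\varepsilon^{-O(1)}$, the nodes can be partitioned in time $\lambda k$ so that at most $\varepsilon k$ edges join different parts and the following holds. Take a part with $k'$ inner edges, and a list of pairs of its nodes in which each node occurs at most as often as its inner degree. In expected time $\lambda k'$ the pairs can be joined by walks inside the part, each of length at most $\lambda$, using each edge at most $\lambda$ times. (The parts are expanders, and the distributed routing algorithm is simulated sequentially.)

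We now put the first tool in the form needed. Let the arcs have weights $u_e\in\{0\}\cup[M^{-3},8M]$. Write $\|y\|_u=\sum_eu_e|y_e|$, and let $\partial X$ be the set of arcs of positive weight with exactly one end in $X$. Root the tree. For a tree edge $g$, let $S_g$ be the set of nodes of $V$ below it. We restart the data structure after every $m$ updates.

To keep the graph connected, add a spanning path of total weight $M^{-3}/(2\alpha_0)$, and rescale when calling the data structure. No arc crosses a tree edge of capacity below $M^{-3}$, so we treat such capacities as zero. If $\partial X$ is empty, the minimum tree cut between $X$ and $V\setminus X$ consists of such edges. Otherwise the added path at most doubles the weight of $\partial X$. Multiply the nonzero capacities by $\alpha_0^3$, round them up to powers of two, and call the results $\mathrm{cap}(g)$.

Give each downward path of the layer graph the weight of the arc at which it ends, or zero if it ends on the added path. At each node, store the total weight of the paths starting there, and keep its successors in a balanced search tree. An update affects at most $\alpha_0$ totals.

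The paths starting in the list of $g$ have total weight at most $\mathrm{cap}(g)$. We can thus draw each with probability equal to its weight divided by $\mathrm{cap}(g)$. If the arc reached lies in $\partial S_g$, we accept it with probability one over the number of such paths reaching it, which is found by searching upward. For unit weights we can also enumerate these paths.

Parent pointers and subtree sums are maintained by walking along tree paths. If the deletions of each update are processed before its insertions, these paths have at most $\alpha_0$ edges.

Finally, let $p$ be a potential on $V$. Extend the indicator of each level set $\{p>\theta\}$ to the tree by a minimum tree cut, and integrate over $\theta$. This extends $p$ to the tree and gives the second assertion of (T2) below. We obtain:

**Lemma 2.1** *For some $\alpha=m^{o(1)}$, a rooted tree of depth at most $\alpha$ with the following properties can be initialized in time $\alpha m$ and maintained in amortized time $\alpha$ per update.*

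- **(T1)** $u(\partial S_g)\le\mathrm{cap}(g)$ *for each tree edge $g$.*
- **(T2)** *Each $X\subseteq V$ is separated from $V\setminus X$ by tree edges of total capacity at most $\alpha\,u(\partial X)$. Each potential $p$ extends to the tree so that $\sum_g\mathrm{cap}(g)|\nabla p_g|\le\alpha\|\nabla p\|_u$.*
- **(T3)** *In expected time $\alpha$ one can draw an arc, or nothing, so that each $e\in\partial S_g$ has probability $u_e/\mathrm{cap}(g)$ and no other arc occurs. For unit weights, $\partial S_g$ can be listed in time $\alpha(1+\mathrm{cap}(g))$.*
- **(T4)** *For a vector $r$ on $V$ whose entries are updated, and a fixed $\kappa$, the tree edges with $|r(S_g)|>\kappa\,\mathrm{cap}(g)$ are kept in a list.*

We keep two such trees. The *weighted tree* uses the weights of Section 3.1, and the *unit tree* gives weight one to every live arc. By (T1) and (T2), two nodes are connected in the graph exactly when their tree path has no edge of capacity zero.

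We record the history of each memory cell, so that earlier versions of a tree can be queried with logarithmic overhead [Driscoll et al. (1989)].

Let $R=29\log M$. We may assume that $\alpha$ is a power of two and that $\alpha\ge R+1$. Set

$$
K=2^{\lceil\sqrt{\log m\,\log\alpha}\,\rceil},\qquad
Q=16(8\alpha^2)^{\lceil\log_K2m\rceil+1},\qquad
\kappa=\frac1{8\alpha Q},\qquad \rho=\frac\kappa4 .
$$

Each of $K$, $Q$, $1/\kappa$ and $1/\rho$ is a power of two and is $m^{o(1)}$.

Until the end of Section 4.2, a run is analyzed only up to its failure. To keep expectations finite, we also stop it after an arbitrary fixed number of the steps and calls to HALVE defined below. No bound will depend on that number.

## 3 The Δ-scaling problem

Call $y$ a *$\Delta$-model* if $a\equiv y+\xi$ for some $\xi$ with $\|\xi\|_\infty\le\Delta$. Given a sparse $\Delta$-model, the $\Delta$-scaling problem is to discard every arc with $a^*_e>M^{11}\Delta$.

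### 3.1 Steps and the potential

Each arc carries a number $\sigma_e$, initially $1/M$. These numbers are kept from one stage to the next. For a live arc, let $u_e$ be the power of two in $[1/\sigma_e,2/\sigma_e)$. Let $f_e$ be $1/\sigma_e$ rounded down to a multiple of $\rho u_e$. For a discarded arc, $u_e=f_e=0$ and $\sigma_e$ is frozen. The flow $f$ need not be feasible.

A *sampler of mass $W$* for a vector $v$ is a random procedure with expectation $v/W$ that returns either $0$ or $\pm\mathbf 1_e/u_e$ for a live arc $e$. Its existence implies $\|v\|_u\le W$.

A *step* calls a sampler and adds $\rho$ times the result to $\sigma$. A decrease of $\sigma_e$ is skipped if $\sigma_e\le1/(2M)$, and $e$ is discarded as soon as $\sigma_e\ge M^3$. Hence live arcs satisfy

$$
M^{-3}\le u_e\le8M,\qquad u_e/2\le f_e\le u_e .
$$

The potential, summed over live and discarded arcs, is

$$
\Psi=\sum_e\Big(f^*_e\sigma_e+\ln\frac{2M^3}{\sigma_e}\Big).
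$$

Its terms are nonnegative and its initial value is $O(m\log m)$. At a failure it is at least $M^3$.

Suppose that a step proposes to change $\sigma_e$ by $\delta=\pm\rho/u_e$. Then $|\delta|/\sigma_e\le\rho$, so $\Psi$ changes by at most

$$
(f^*_e-1/\sigma_e)\delta+\rho^2\le(f^*_e-f_e)\delta+2\rho^2.
$$

The last bound also holds for a skipped decrease, since there $f_e\ge M\ge f^*_e$. Therefore the expected change of $\Psi$ in a step is at most

$$
\frac\rho W\,(f^*-f)\cdot v+2\rho^2.\tag{1}
$$

The following repeated cuts procedure keeps $f$ nearly feasible. It uses the weighted tree, with $r=b-\mathrm{in}(f)$.

PROCEDURE BALANCE

**Step 1** Find a tree edge $g$ with $|r(S_g)|>\kappa\,\mathrm{cap}(g)$. If there is none, return.

**Step 2** Take a step for $v=-\mathrm{sign}(r(S_g))\nabla\mathbf 1_{S_g}$, using the sampler of mass $\mathrm{cap}(g)$ provided by (T3). Go to Step 1.

Before a failure, $(f^*-f)\cdot\nabla p=r\cdot p$ for every $p$. In particular $r(S_g)=0$ if $\mathrm{cap}(g)=0$, so Step 2 is well defined. By (1), it changes $\Psi$ by at most $-\rho\kappa+2\rho^2=-2\rho^2$ in expectation.

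On return, extend any $p$ by (T2). As $r(V)=0$, we have $r\cdot p=\sum_gr(S_g)\nabla p_g$, with the tree edges directed downward. This proves:

**Lemma 3.1** *Each step of BALANCE lowers $\Psi$ by at least $2\rho^2$ in expectation. From its return until the next step,*

$$
|(f^*-f)\cdot\nabla p|\le\kappa\alpha\|\nabla p\|_u\qquad\text{for all }p.\tag{2}
$$

### 3.2 Fitting a sparse vector

Let $\mathrm{opt}(y)=\min_p\|y+\nabla p\|_u$. The next procedure takes an integer vector $y$ with entries $M^{O(1)}$, supported on a given set $Z$ of live arcs.

PROCEDURE FIT$(y,Z)$

**Step 1** Remove the arcs of $Z$ from the graph of the weighted tree.

**Step 2** Find an integer potential $q$ on the tree that minimizes
$$
\mu=\sum_{e\in Z}u_e|y_e+\nabla q_e|+\sum_g\mathrm{cap}(g)|\nabla q_g|.
$$

**Step 3** Record the current version of the tree, and restore $Z$. Return $\mu$ and, implicitly, $w=y+\nabla q$.

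In Step 2 only the root paths of the ends of $Z$ matter. Every other node takes the value of its nearest ancestor on those paths. The problem is then the dual of a minimum cost circulation with $O(\alpha|Z|)$ arcs, whose data are polynomially bounded integers after scaling by $M^3$.

Since $y$ vanishes outside $Z$, applying (T2) to a potential attaining $\mathrm{opt}(y)$ gives $\mu\le\alpha\,\mathrm{opt}(y)$.

To sample for $w$, choose one term of $\mu$ with probability proportional to its value. For a term $e\in Z$, return $\mathrm{sign}(w_e)\mathbf 1_e/u_e$. For a term $g$, draw $e$ by (T3) and return $\mathbf 1_e/u_e$ with the sign of the contribution of $g$ to $\nabla q_e$. The expectation is $w/\mu$. Thus:

**Lemma 3.2** *In amortized time $(1+|Z|)m^{o(1)}$, FIT returns $w\equiv y$ with a sampler of mass $\mu\le\alpha\,\mathrm{opt}(y)$, for the weights at the time of the call. At any later time, an entry of $w$ or a call to this sampler takes expected time $m^{o(1)}$.*

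### 3.3 Solving the Δ-scaling problem

The input to the $\Delta$-stage consists of $\Delta>0$, a number $1\le N\le2m$, and a $\Delta$-model $y$ supported on a set $Z_0$ of at most $N$ arcs. We require that the signed sum of $y$ around any live cycle be at most $M^{26}\Delta$ in absolute value.

First we round $y$. Temporarily remove $Z_0$, and use the unit tree to identify the components containing its ends. Contract these components and choose a spanning forest of $Z_0$ in the contracted graph. Shift the potential of each component so that $y$ vanishes on the forest. Each remaining entry is now the signed sum around a live cycle.

Divide by $\Delta$ and round, using binary search. This gives an integer vector $\bar y$, supported on $Z_0$, with

$$
\|\bar y\|_\infty\le M^{26},\qquad \bar y\equiv a^*/\Delta+\xi,\qquad\|\xi\|_\infty\le2.\tag{3}
$$

We would like to call FIT on $\bar y$ before every step, but cannot afford to. Let $L=\max\{1,\lceil\log_KN\rceil\}$. We keep vectors $v_0,\dots,v_L$, all equivalent to $\bar y$, with masses $W_0\le\dots\le W_L$. To *build level $i$* means the following.

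- If $i=0$, let $v_0$ and $W_0$ be the result of FIT on $\bar y$.
- If $i\ge1$, let $Z$ be the set of arcs selected by steps since level $i-1$ was last built. Apply FIT to the restriction of $v_{i-1}$ to the live arcs of $Z$, obtaining $w$ and $\mu$. Set $v_i=v_{i-1}-v_{i-1}|_Z+w$ and $W_i=W_{i-1}+\mu$.
- In both cases, set $v_j=v_i$ and $W_j=W_i$ for all $j>i$. These levels also count as built.

For $i\ge1$, the sampler for $v_i$ calls the one for $v_{i-1}$ with probability $W_{i-1}/W_i$, and suppresses any result in $Z$. Otherwise it calls the sampler for $w$. Weights outside $Z$ have not changed, so this is a sampler for the weights at the time level $i$ is built.

PROCEDURE STAGE$(y,\Delta,N)$

**Step 0** Compute $\bar y$. Call BALANCE and build level $0$. If $W_0\le M^3$, return.

**Step 1** Call BALANCE.

**Step 2** Independently of the past, draw $I\in\{0,\dots,L\}$ with $\Pr(I\le i)=K^{i-L}$. Build level $I$. If $W_0\le M^3$, return.

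**Step 3** Take a step with the sampler for $v_L$. Go to Step 1.

**The gain of a step.** For the current weights, put $\Lambda=\|a^*/\Delta\|_u$ and $\omega=\mathrm{opt}(\bar y)$. Both $\|\xi\|_u$ and $|(f^*-f)\cdot\xi|$ are at most $16Mm\le M^2$. In particular,

$$
\omega\le\Lambda+M^2.\tag{4}
$$

Suppose that (2) holds, and let $v\equiv\bar y$ satisfy $\|v\|_u\le W$. Write $v=a^*/\Delta+\nabla p+\xi$, so that $\|\nabla p\|_u\le W+\Lambda+M^2$. We have $f^*\cdot a^*=0$ and $f\cdot a^*/\Delta\ge\Lambda/2$. Hence

$$
(f^*-f)\cdot v\le-\frac\Lambda2+\kappa\alpha(W+\Lambda+M^2)+M^2
\le-\frac\Lambda4+\kappa\alpha W+2M^2.\tag{5}
$$

**The state on return.** On return $\|v_0\|_u\le M^3$. Since $|f^*_e-f_e|\le(M^4+1)u_e$, we get $|(f^*-f)\cdot v_0|\le2M^7$. Now (5) gives $\Lambda\le12M^7$. Every live arc has $u_e\ge M^{-3}$, and so $a^*_e\le M^{11}\Delta$, as required.

**The number of useful steps.** By (4) and (5), Step 3 makes progress when $W_L$ is not much larger than $\omega$. The algorithm does not know $\omega$, which may have dropped since the lower levels were built. The random choice of $I$ deals with this.

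Put $W_{-1}=0$. The part of $v_{i-1}$ outside $Z$ has norm at most $W_{i-1}$, so $\mathrm{opt}(v_{i-1}|_Z)\le\omega+W_{i-1}$. Building level $i$ therefore yields

$$
W_i\le2\alpha W_{i-1}+\alpha\omega.\tag{6}
$$

By (3), $\omega\le M^{28}$ at all times. Thus all masses stay between $M^3$ and $M^{29}$ until the stage returns. This also bounds the entries passed to FIT.

Let $A_i=(6\alpha)^{i+1}$. Call an execution of Step 2 *$i$-good* if $W_i\le A_i\omega$ just before the draw. Every execution is $(-1)$-good. Let $G_i$ be the expected number of $i$-good executions, given the state at the start of the stage, and put $G=G_{-1}$.

For $1\le i<L$, consider
$$
h_i=\max\Big\{0,\ \log\frac{W_i}{3\alpha W_{i-1}}\Big\}.
$$
It starts at $0$ and never exceeds $R$. A draw $I<i$ resets it to $0$, and a draw $I>i$ leaves it unchanged. For a draw $I=i$ there are three cases.

1. The execution is not $(i-1)$-good. Then $\omega<W_{i-1}$, and (6) resets $h_i$ to $0$.
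2. It is $(i-1)$-good but not $i$-good. Then $W_i>A_i\omega\ge6\alpha W_{i-1}$, so $h_i>1$. By (6) the new mass is at most $3\alpha A_{i-1}\omega=A_i\omega/2$. Hence $h_i$ drops by at least $1$.
3. It is both. Then $h_i$ rises by at most $R$.

Consequently, among the executions that draw $i$, the $(i-1)$-good ones are at most $R+1$ times as many as the $i$-good ones. Goodness is determined before the draw. Taking expectations and dividing by $\Pr(I=i)$ gives $G_{i-1}\le(R+1)G_i$.

For $i=0$, use $h_0=\max\{0,\log(2W_0/M^3)\}$. It is at most $R$, and it exceeds $1$ before every draw. Only cases 2 and 3 occur. Accounting for the initial value gives $G\le RK^L+(R+1)G_0$. Altogether,

$$
G-RK^L\le(R+1)^LG_{L-1}.\tag{7}
$$

In Step 3 we have $W_L>M^3$, so $2M^2\le\kappa\alpha W_L$. By (1) and (5), the expected change of $\Psi$ is at most

$$
-\frac{\rho\Lambda}{4W_L}+2\kappa\alpha\rho+2\rho^2\le-\frac{\rho\Lambda}{4W_L}+\frac\rho{2Q}.
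$$

An $(L-1)$-good execution draws $L$ with probability at least $1/2$. In that event (6) gives $W_L\le A_L\omega$, and then (4) gives $\Lambda\ge W_L/(2A_L)$. By (7) and $Q\ge16A_L(R+1)^L$, all executions of Step 3 together change $\Psi$ in expectation by at most

$$
\frac{\rho G}{2Q}-\frac{\rho\,G_{L-1}}{16A_L}
\le\frac{\rho G}{2Q}-\frac{\rho(G-RK^L)}{Q}
\le-2\rho^2G+KN.
$$

The last inequality uses $K^L\le KN$. The steps of BALANCE are covered by Lemma 3.1.

**The work.** Level $0$ costs $Nm^{o(1)}$ and is drawn with probability at most $1/N$. For $i\ge1$, a step contributes an arc to the set $Z$ at each draw of $i$ until a smaller level is drawn. The expected number of such draws is at most $K$. We have shown:

**Lemma 3.3** *When STAGE returns, every live arc has $a^*_e\le M^{11}\Delta$. Let $S$ be the expected number of its steps, including those of BALANCE, given the state at its start. Its expected amortized time is $(N+S)m^{o(1)}$, and the expected change of $\Psi$ is at most $KN-2\rho^2S$.*

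## 4 The scaling algorithm

It remains to choose the scales and their models so that the sizes $N$ sum to $m^{1+o(1)}$.

### 4.1 Halving the support of a model

We first consider a static question. Let $y$ be a real vector on a multigraph with $k\le m^{1+o(1)}$ edges, and let $\varepsilon=m^{-o(1)}$. Suppose that an unknown $z\equiv y$ has at most $j$ *bad* edges, those with $|z_e|>\theta$. We seek an equivalent vector with few large entries.

Subdividing each edge twice makes the graph simple and affects only constant factors. Apply the expander decomposition, and treat each part that has inner edges separately. Let $\deg$ denote inner degree, and let $2^h$ be the least power of two that is at least the sum of the degrees in the part.

Distribute the labels $\{0,1\}^h$ so that node $v$ receives between $\deg v$ and $2\deg v$ of them. For each edge of the hypercube, route a walk between the owners of its two labels. This takes $O(h)$ routings. The walks have length at most $\ell=m^{o(1)}$, and each graph edge is used at most $\ell$ times.

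Choose a uniformly random root label, and let each node choose one of its own labels uniformly. Join the root to that label by correcting bits from left to right, and concatenate the corresponding walks. Let $q_v$ be minus the signed sum of $y$ along the resulting walk.

For an inner edge $e$, the number $y_e+\nabla q_e$ is the signed sum of $y$ around a closed walk of length at most $2h\ell+1$. It equals the corresponding sum of $z$. So it is at most $(2h\ell+1)\theta$ in absolute value, unless $e$ is bad or the walk to one of its ends meets a bad edge.

Each hypercube edge lies on the bit-correcting paths of exactly $2^h$ ordered pairs of labels. For a random root, the expected number of labels whose path uses it is therefore $1$. As node $v$ has at least $\deg v$ labels,

$$
\sum_v\deg v\cdot\Pr(\text{the walk to }v\text{ meets a bad edge})\le\ell j .
$$

Adding the bad edges and the edges between parts proves:

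**Lemma 4.1** *There is $\lambda=m^{o(1)}$ such that, in expected time $\lambda k$, one can compute a random potential $q$ with the following property. For every $\theta\ge0$ and every fixed $z\equiv y$ with at most $j$ entries exceeding $\theta$ in absolute value, the expected number of entries of $y+\nabla q$ exceeding $\lambda\theta$ in absolute value is at most $\varepsilon k+\lambda j$.*

We apply this with $\varepsilon=1/(24\alpha)$, and put $\beta=24\alpha\lambda$. The input below is a real vector $y$ supported on a set $Z$ of at most $N$ live arcs, where $N\ge1$.

PROCEDURE HALVE$(y,N)$

**Step 1** Remove $Z$ from the graph of the unit tree. For each tree edge $g$, let $n_g$ be the number of ends of arcs of $Z$ in $S_g$.

**Step 2** Contract the tree edges with $\mathrm{cap}(g)\ge n_g$. Replace every other tree edge by $\mathrm{cap}(g)$ parallel edges of value $0$. Add the arcs of $Z$ with their values $y$. Call this multigraph $H$, and its value vector $\hat y$.

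**Step 3** Apply Lemma 4.1 to obtain $q$. Let $\tau_0$ be the $(\lfloor N/2\rfloor+1)$-th largest absolute entry of $\hat y+\nabla q$, or $0$ if there is none. Call an edge of $H$ *heavy* if its absolute entry exceeds $\tau_0$.

**Step 4** Let $Z'$ consist of the heavy arcs of $Z$ and the arcs of $\partial S_g$ for all heavy tree edges $g$. Restore $Z$. Return $y'=(y+\nabla q)|_{Z'}$ and $\tau=2\alpha\tau_0$.

Only tree edges with $n_g>0$ need to be visited. Since $\sum_gn_g\le2\alpha N$, the graph $H$ has at most $3\alpha N$ edges. By (T1), $|Z'|\le N/2$, and by (T3) the set $Z'$ is listed in time $Nm^{o(1)}$.

The tree path of a live arc outside $Z\cup Z'$ has at most $2\alpha$ edges, none of them heavy or of capacity zero. Hence $|y_e+\nabla q_e|\le\tau$ for all live $e\notin Z'$.

We next bound $\tau$. Fix any $z=y+\nabla p$. Let $\theta$ be its $\lceil N/\beta\rceil$-th largest absolute entry, or $0$ if there is none. The set $F$ of arcs with $|z_e|>\theta$ then has size less than $N/\beta$.

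On each component of the live graph without $Z\cup F$, the potential $p$ varies by at most $m\theta$. Apply (T2) to each component, and let $D$ be the union of the resulting sets of tree edges. The capacity of $D$ is at most $2\alpha|F|$, and each piece of the tree without $D$ meets at most one component.

Define $\tilde p$ to be constant on each piece, and equal to $p$ at one of its nodes of $V$ if it has any. Then $\nabla\tilde p$ vanishes on the tree outside $D$, and $|y_e+\nabla\tilde p_e|\le3m\theta$ on $Z\setminus F$.

For each contracted edge $g\in D$, shift $\tilde p$ on the subtree below $g$ so that the two ends of $g$ agree. This affects no other tree edge, and at most $n_g\le\mathrm{cap}(g)$ arcs of $Z$. We obtain a potential on $H$ for which at most $|F|+2\alpha|F|\le3\alpha N/\beta$ entries exceed $3m\theta$ in absolute value.

By Lemma 4.1, the expected number of entries of $\hat y+\nabla q$ exceeding $3\lambda m\theta$ in absolute value is at most $N/8+N/8$. With probability at least $1/2$ there are at most $N/2$ of them. In that event $\tau\le6\alpha\lambda m\theta\le M^2\theta$. This proves:

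**Lemma 4.2** *In expected amortized time $Nm^{o(1)}$, HALVE returns $\tau\ge0$ and a vector $y'$ with at most $N/2$ nonzero entries, such that $y\equiv y'+\xi'$ with $\|\xi'\|_\infty\le\tau$. For every fixed $z\equiv y$, with probability at least $1/2$, either $\tau=0$ or at least $N/\beta$ live arcs have $|z_e|\ge\tau/M^2$.*

### 4.2 The order of the stages

The next procedure takes $\Delta\ge0$ and a $\Delta$-model $y$ with at most $N$ nonzero entries. The algorithm for (P) is the call SCALE$(a,0,N_0)$, where $N_0$ is the power of two in $[m,2m)$.

PROCEDURE SCALE$(y,\Delta,N)$

**Step 0** If $N<1$, then $y=0$. In this case, halt the whole algorithm if $\Delta=0$. Otherwise call STAGE$(0,\Delta,1)$ and return.

**Step 1** Let $(y',\tau)$ be the result of HALVE$(y,N)$.

**Step 2** Call SCALE$(y',\Delta+\tau,N/2)$.

**Step 3** Set $\Delta'=\max\{\Delta,\tau/M^{14}\}$. Call STAGE$(y,\Delta',N)$.

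**Step 4** If $\Delta'=\Delta$, return. Else, go to Step 1.

By Lemma 4.2, $y'$ is a $(\Delta+\tau)$-model. If the algorithm halts, then $0$ is a $0$-model, which means $a\equiv0$. By induction on $N$, a call with $\Delta=0$ never returns, so $\Delta'>0$ in Step 3.

Every call that returns ends with a $\Delta$-stage. By Lemma 3.3 and induction, after Step 2 the live arcs satisfy
$$
a^*_e\le M^{11}(\Delta+\tau)\le2M^{25}\Delta'.
$$
Now $y\equiv z$ for some $z$ with $\|z-a^*\|_\infty\le\Delta\le\Delta'$. The signed sum of $y$ around a live cycle is thus at most $3mM^{25}\Delta'\le M^{26}\Delta'$ in absolute value. So the input requirement of STAGE holds.

Call a pass through Steps 1–4 *lucky* if the event of Lemma 4.2 occurs for this $z$. Given the past, each pass is lucky with probability at least $1/2$.

Consider a lucky pass that is not the last of its call. There $\Delta<\Delta'=\tau/M^{14}$. At its start, at least $N/\beta$ live arcs have
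$$
a^*_e\ge\tau/M^2-\tau/M^{14}>M^{11}\Delta'.
$$
All of them have been discarded by the end of Step 3.

Let $P_j$ be the expected number of passes at recursion depth $j$, where $N_j=N_0/2^j$, and put $P_{-1}=1$. The expected number of calls at depth $j$ is at most $P_{j-1}$. Passes at the same depth are disjoint in time, so
$$
P_j/2\le\beta m/N_j+P_{j-1},
\qquad\text{that is,}\qquad
N_jP_j\le2\beta m+N_{j-1}P_{j-1}.
$$
There are $O(\log m)$ depths. Hence the sizes $N$ of all calls to HALVE and STAGE have expected sum $O(\beta m\log^2m)=m^{1+o(1)}$.

Let $S$ now be the expected total number of steps. Summing Lemma 3.3 over all stages gives

$$
\mathbb E[\Psi_{\rm end}]+2\rho^2S\le O(m\log m)+K\,m^{1+o(1)}=m^{1+o(1)}.
$$

Both terms on the left are nonnegative. Thus $S=m^{1+o(1)}$, and the expected running time is $m^{1+o(1)}$. A failure forces $\Psi_{\rm end}\ge M^3$, so its probability is $o(1)$. By monotone convergence, these bounds also hold without the artificial stopping rule of Section 2.1.

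In an actual run we stop at four times this time bound, or as soon as an operation is undefined or a number leaves its stated range. With probability at least $1/2$ the run halts without failure. One maximum flow computation then finds a feasible integer flow on the live arcs, and this flow is optimal.

The answer can be certified. Take its residual network with all arcs uncapacitated. Add a root joined to every node by an arc of length $0$, and let the root send one unit to every node. If the answer is optimal, this instance of (P) has an optimum, and we run the algorithm on it.

The support of an optimal flow for this instance reaches every node along shortest paths. A traversal of the support therefore gives the distances from the root. We check that they make all residual reduced lengths nonnegative, and repeat both computations if they do not. Each attempt succeeds with probability at least $1/4$.

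Real numbers are only added, subtracted, compared, and multiplied by integers of size $M^{O(1)}$. Such a multiplication takes $O(\log m)$ additions. The division in Step 3 is avoided by storing $M^{14}\Delta'$. The recursion has depth $O(\log m)$, so each real that occurs is an integer combination of the lengths with coefficients of $O(\log^2m)$ bits. All other numbers have $O(\log m)$ bits. We conclude:

**Lemma 4.3** *If (P) has an optimum, then an optimal integer flow and optimal potentials are found in expected time $m^{1+o(1)}$.*

### 4.3 Proximity-scaling on the crashing costs

Consider a minimum cost flow problem with real lengths, and with integer capacities and supplies bounded by $C$. A feasible flow is found in time $m^{1+o(1)}\log(2C)$ by bit scaling and maximum flows. Passing to its residual network leaves a circulation problem. Let $m$ now denote its number of arcs.

We reveal the capacities one bit at a time, as in [Edmonds and Karp (1972)]. Let $f$ be optimal for the current capacities. Then $2f$ is optimal for the doubled capacities, and the next bit raises each of these by at most one.

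Let $f'$ be a new integer optimum closest to $2f$ in the $\ell_1$ norm. Decompose $f'-2f$ into unit cycles whose signs agree with it. Each cycle has negative length, by the choice of $f'$. It must therefore increase the flow on an arc that $2f$ saturated under the doubled capacities. Each such arc can carry only one of the cycles. Hence $\|f'-2f\|_\infty\le m$.

Restrict the flow to this box and shift the lower bounds to zero. Remove the capacities in the usual way. An arc $(i,j)$ of length $a$ and capacity $k$ becomes a new node of demand $k$. It is entered from $i$ at length $a$ and from $j$ at length $0$, and the supply of $j$ rises by $k$. The result is an instance of (P) with $2m$ arcs and $\|b\|_1\le6m^2$.

Lemma 4.3 thus handles each bit. The shortest path computation of Section 4.2 supplies the final potentials. This proves:

**Theorem 4.1** *Consider a minimum cost flow problem with $m$ arcs, arbitrary real costs, and integer capacities and supplies of absolute value at most $C$. A randomized algorithm finds an optimal flow and optimal potentials, or reports infeasibility, in expected time $m^{1+o(1)}\log(2C)$. Its answer is always correct, and the costs are only added, subtracted and compared. In particular, a minimum weight perfect matching in a bipartite graph with $m$ edges and real weights is found in expected time $m^{1+o(1)}$.*

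For TCT, first check feasibility by a longest path computation with the minimum durations. Then form the circulation problem of [Fulkerson (1961)], which has the following arcs:

- for each term $\gamma\max\{0,\delta-x_{ij}\}$, an arc $(i,j)$ of capacity $\gamma$ and length $-\delta$;
- for each activity, an uncapacitated arc $(i,j)$ of length $-\underline d_{ij}$;
- an uncapacitated arc $(s',s)$ of length $T^*$.

Feasibility of TCT excludes negative uncapacitated cycles. So some optimal circulation carries at most $nC$ on every arc, and Theorem 4.1 finds one, say $f$. By Section 4.2, compute potentials $t$ with $t_s=0$ that make all reduced lengths nonnegative in its residual network, taken with the original infinite capacities.

For any feasible event times, the cheapest durations are $x_{ij}=\min\{d_{ij},t_j-t_i\}$. Their cost, the sum of the terms $\gamma\max\{0,\delta-(t_j-t_i)\}$, is at least
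$$
-\sum_ef_e(a_e+\nabla t_e)=-a\cdot f .
$$
The computed times are feasible, and by complementary slackness they attain this bound. We conclude:

**Theorem 4.2** *Consider a project network whose crashing costs are nonincreasing, convex and piecewise linear, with integer slopes of absolute value at most $C$, and with $n$ arcs and linear pieces in all. For arbitrary real durations, breakpoints and deadline, TCT is solved exactly in expected time $n^{1+o(1)}\log(2C)$.*

## References

[Ahuja et al. (2003)] R. K. Ahuja, D. S. Hochbaum and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science* 49:950–964, (2003).

[arXiv:2612.21496 (2026)] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, (2026).

[van den Brand et al. (2023)] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS*, (2023).

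[van den Brand et al. (2024)] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. *Proc. FOCS*, (2024).

[Chen et al. (2022)] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, (2022).

[Chubanov (2015)] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming* 153:687–713, (2015).

[Chuzhoy et al. (2020)] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng and T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. *Proc. FOCS*, (2020).

[Driscoll et al. (1989)] J. R. Driscoll, N. Sarnak, D. D. Sleator and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences* 38:86–124, (1989).

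[Edmonds and Karp (1972)] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19:248–264, (1972).

[Fineman (2024)] J. T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. *Proc. STOC*, (2024).

[Fredman and Tarjan (1987)] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM* 34:596–615, (1987).

[Fulkerson (1961)] D. R. Fulkerson. A network flow computation for project cost curves. *Management Science* 7:167–178, (1961).

[Ghaffari et al. (2017)] M. Ghaffari, F. Kuhn and H.-H. Su. Distributed MST and routing in almost mixing time. *Proc. PODC*, (2017).

[Grigoriadis and Khachiyan (1995)] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters* 18:53–58, (1995).

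[Hochbaum (1994)] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* 19:390–409, (1994).

[Hochbaum (2016)] D. S. Hochbaum. A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. *Computers & Industrial Engineering* 95:64–71, (2016).

[Hochbaum (2023)] D. S. Hochbaum. Errata: A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. June (2023).

[Hochbaum and Shanthikumar (1990)] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37:843–862, (1990).

[Orlin (1993)] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research* 41:338–350, (1993).

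[Phillips and Dessouky (1977)] S. Phillips and M. I. Dessouky. Solving the project time/cost tradeoff problem using the minimal cut concept. *Management Science* 24:393–400, (1977).

[Tardos (1985)] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5:247–255, (1985).
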